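\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\noi}{\noindent}
\newcommand{\vsp}{\vskip 1em}
\newcommand{\qed}{\hfill$\blacksquare$}

\title{Strategic delegation with interior quantity stages:\\ a short proof of the late-movers' advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noi Lekeas and Stamatopoulos (2011) showed that in a linear $n$-firm Stackelberg market with delegation, the first mover sets a zero incentive rate, and both rates and profits rise strictly with the order of play. We give a short self-contained proof, including existence and uniqueness for every $n\geq2$, for the game they solve: the one whose quantity stages follow the interior solution. The proof applies the monopoly rule once to managers and once to owners, and leaves one linear equation in one unknown. We also show that the interior convention cannot be dropped. If quantities must be nonnegative in all subgames, there is an equilibrium with all profits zero for $n=3$, and the rates above belong to no pure subgame perfect equilibrium for $n\geq18$.
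\end{abstract}

\noi{\small\emph{Keywords}: Stackelberg oligopoly; delegation; residual demand}

\section{Introduction}
In a Stackelberg market with linear demand and identical firms, it pays to commit early (Boyer and Moreaux 1986, Anderson and Engers 1992). Pal and Sarkar (2001) showed that cost advantages of the later firms can overturn this ranking.

Strategic delegation, introduced by Vickers (1985), Fershtman and Judd (1987) and Sklivas (1987), allows an owner to make his manager behave as if the firm had such an advantage. For a Stackelberg duopoly, Ludwick (FTC Working Paper 206) and Kopel and L\"offler (2008) found that only the follower uses this option, and that he then earns more than the leader. Lekeas and Stamatopoulos (2011), henceforth LS, extended the result to $n$ firms. Their main theorem (their Lemma 1 and Proposition 1) gives the equilibrium incentive rates and shows that rates and profits increase strictly with the order of play. Their argument builds a family of iterated reaction functions, imports the quantities from Pal and Sarkar, and solves a system of $n-1$ first-order conditions by elimination.

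The present paper proves the theorem without any of these three steps. We let every player choose the market price along his residual demand curve. Manager $i$ can displace only his successors, and his curve has slope $-2^{n-i}$. Owner $i$ acts before all managers and can displace every rival, so his curve has slope $-(2^n-2^{n-i})$. By the monopoly rule, firm $i$ therefore earns $(2^n-2^{n-i})(P-c)^2$, which increases with $i$. The comparisons that LS make with non-delegation and with Cournot competition follow from the same formulas.

The tools are known. Expressing followers' quantities in terms of the final outcome is the inverted best-response method of Hinnosaar (2018, 2019). Optimizing against rivals' supply schedules is the approach of Klemperer and Meyer (1989). That a delegating owner acts like a Stackelberg leader was observed by Vickers (1985). Our contribution is to combine them so that one calculation solves both levels of the game.

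The scope of the theorem needs a comment. LS describe a market with nonnegative quantities, but they evaluate the owners' payoffs by the interior quantity formula at all incentive rates. We prove their statements, for all $n\geq 2$, for exactly these payoffs. We do not prove them for the game in which the sign constraints are enforced after every choice of rates, because there they are false in general (Proposition 2). The constraints do not change the outcome at the equilibrium rates, but they matter at other rates.

Section 2 sets out the model. Sections 3.1 and 3.2 contain the whole proof of the theorem. Sections 3.3 and 3.4 treat Cournot competition and the sign constraints, and Section 4 concludes.

\section{The framework}
There are $n\geq2$ firms with a common constant marginal cost $c$. Inverse demand is $P=a-Q$, where $Q=q_1+\cdots+q_n$ and $a>c$.\footnote{LS truncate the price at zero. A manager with $a_i>c$ then has no best reply, so we omit the truncation. If instead all rates are kept below $c$, the truncation changes no manager's best reply: it only replaces negative payoffs by negative payoffs, while producing nothing earns zero. So Proposition 2 also holds in that variant, provided the rates it mentions are below $c$.} Put $A=a-c$ and call $m=P-c$ the \emph{margin}, so that
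\begin{equation}\label{clear}
m+q_1+\cdots+q_n=A.
\end{equation}
In stage 0 the owners simultaneously choose incentive rates $a_i\geq0$. In stage $i=1,\dots,n$, manager $i$ observes all earlier choices and selects $q_i$. Owner $i$ and manager $i$ maximize, respectively,
$$u_i=mq_i\qquad\text{and}\qquad T_i=(m+a_i)q_i.$$
By an equilibrium we mean a subgame perfect equilibrium in pure strategies.

Let $G_S$ be this game with no sign constraint on quantities, so that every quantity stage has an interior solution. Let $G_S^+$ be the game with the constraints $q_i\geq0$. We write $x^+=\max\{x,0\}$.

\section{Results}
\subsection{Quantity stages}
Suppose that a seller faces the demand $q=K-sm$, with $s>0$, and receives a bonus $t$ per unit. His payoff $(m+t)q$ is a strictly concave quadratic in $m$, with
\begin{equation}\label{rule}
\frac{d}{dm}\,(m+t)q=q-s(m+t).
\end{equation}
So he has a unique optimum, at which $q=s(m+t)$. This is the monopoly rule.

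Fix any rates in $G_S$. We claim that after every history manager $i$ has a unique optimal quantity, which is related to the resulting final margin by
\begin{equation}\label{supply}
q_i=2^{n-i}(m+a_i).
\end{equation}
Suppose that this holds for all $j>i$, which is vacuous for $i=n$. Substituting these managers' quantities in (\ref{clear}) gives
$$q_i=K-\Big(1+\sum_{j>i}2^{n-j}\Big)m=K-2^{n-i}m,$$
where $K$ depends only on the rates and on earlier quantities. The monopoly rule now gives (\ref{supply}), and the claim follows by backward induction.

Substituting all $n$ quantities in (\ref{clear}), we get
\begin{equation}\label{margin}
2^nm=A-\sum_{j=1}^n2^{n-j}a_j.
\end{equation}
The resulting payoffs $u_i=2^{n-i}m(m+a_i)$ are those of Section 3.2 of LS.

\subsection{Delegation stage}
Let $N=(n-1)2^n+2$.\footnote{In the notation of LS, $N=2^{n-1}h(n)$ and $2^i-2=D_i/2$ for $i\geq 2$. So the rates in Lemma 1 are the same as theirs.}

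\vsp\noi\textbf{Lemma 1.} \emph{The game $G_S$ has a unique equilibrium. Its margin and incentive rates are}
$$m^*=\frac AN,\qquad a_i^*=(2^i-2)\,m^*,\quad i=1,\dots,n.$$
\emph{In particular, $0=a_1^*<a_2^*<\cdots<a_n^*$.}

\vsp\noi\textbf{Proof.} Fix the rates of the rivals of firm $i$. By (\ref{margin}), $m$ is a strictly decreasing affine function of $a_i$. Substituting (\ref{supply}) in (\ref{clear}) for all $j\neq i$ gives
$$q_i=K'-(2^n-2^{n-i})m,$$
where $K'$ does not depend on $a_i$. By (\ref{rule}) with $t=0$, the profit $u_i$ is strictly concave in $a_i$, and its derivative in $a_i$ has the sign of
$$(2^n-2^{n-i})m-q_i=2^{n-i}\big[(2^i-2)m-a_i\big].$$
Hence nonnegative rates are mutual best replies if and only if
$$a_i=(2^i-2)\,m^+\quad\text{for all } i.$$
If $m\leq0$, this makes all rates zero, contradicting (\ref{margin}). If $m>0$, it turns (\ref{margin}) into
$$A=\Big(2^n+\sum_{j=1}^n(2^n-2^{n-j+1})\Big)m=Nm,$$
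whose only solution is $m^*>0$. This proves existence and uniqueness.\qed

\vsp\noi\textbf{Proposition 1.} \emph{In the equilibrium of $G_S$ all quantities are positive, and the profits satisfy $u_n^*>u_{n-1}^*>\cdots>u_1^*>0$.}

\vsp\noi\textbf{Proof.} By (\ref{supply}) and Lemma 1,
\begin{equation}\label{profit}
q_i^*=(2^n-2^{n-i})\,m^*,\qquad u_i^*=(2^n-2^{n-i})\,(m^*)^2.
\end{equation}
Both are positive and strictly increasing in $i$.\qed

\vsp This completes the proof of the theorem. It also explains why firm 1 does not delegate. All rivals of manager 1 are his successors, so he already faces the same residual demand as his owner.

Next, let $\bar u_i$ be the profit of firm $i$ when all rates are zero.

\vsp\noi\textbf{Corollary 1} (LS)\textbf{.} \emph{In $G_S$ there is a stage $i'$, with $1\leq i'<n$, such that $u_i^*>\bar u_i$ exactly when $i>i'$.}

\vsp\noi\textbf{Proof.} See the Appendix.

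\subsection{Comparison with Cournot competition}
Let $G_C$ be the variant of $G_S$ in which the managers move simultaneously. Each manager now has $s=1$, so $q_i=m+a_i$ and $(n+1)m=A-\sum_ja_j$. Each owner then has $s=n$, and the proof of Lemma 1 gives $a_i=(n-1)m$ with $m>0$. We recover the solution of Vickers (1985):
$$m_C^*=\frac{A}{n^2+1},\qquad a_C^*=(n-1)\,m_C^*,\qquad u_C^*=n\,(m_C^*)^2.$$

\noi\textbf{Corollary 2} (LS)\textbf{.} \emph{The equilibria of $G_S$ and $G_C$ compare as follows.}

\noi\emph{(i) Total output is larger in $G_S$.}

\noi\emph{(ii) $a_i^*<a_C^*<a_n^*$ for all $i<n$.}

\noi\emph{(iii) If $n=2$, then $u_1^*<u_C^*<u_2^*$. If $n\geq3$, then $u_i^*<u_C^*$ for all $i$.}

\vsp\noi\textbf{Proof.} See the Appendix.

\subsection{Nonnegative quantities}
Nothing above depends on this subsection, which explains why the theorem is stated for $G_S$. LS justify the interior formula by arguing that no firm is inactive in equilibrium. Two things escape that argument. The price may equal marginal cost exactly. Also, an owner may deviate to rates at which one manager would like to shut out a later one, a possibility that Hinnosaar (2019, footnote 3) notes for exogenous cost differences.

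\vsp\noi\textbf{Proposition 2.} \emph{Consider the game $G_S^+$.}

\noi\emph{(i) After any rates $a_1\leq\cdots\leq a_n$, the quantity stages have a unique equilibrium, in which $q_i=2^{n-i}(m+a_i)^+$. After the rates of Lemma 1, its outcome is (\ref{profit}).}

\noi\emph{(ii) For $n=3$, there is an equilibrium with rates $(A/4,A/2,0)$ in which all profits are zero.}

\noi\emph{(iii) For $n\geq18$, no equilibrium has the rates of Lemma 1.}

\vsp\noi\textbf{Proof.} See the Appendix.

\vsp In (iii) the last owner gains by setting his rate to zero. Earlier managers then hold back output, so that the aggressive managers $n-2$ and $n-1$ will not drive the price down to cost. We have not tried to optimize the bound 18.

\section{Conclusions}
With linear demand and interior quantity stages, the late-movers' advantage comes from a comparison of slopes. A late manager's quantity responds little to the price, so his owner faces the most responsive set of rivals and sells the most. With nonnegative quantities, the same rates give the same outcome, but they need not be equilibrium rates. We leave open the description of all equilibria of that game.

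\section*{Appendix}
\noi\textbf{Proof of Corollary 1.} With zero rates, (\ref{supply}) and (\ref{margin}) give $\bar u_i=2^{n-i}(A/2^n)^2$. Thus $u_i^*/\bar u_i=(2^i-1)/(N/2^n)^2$, which increases with $i$. We have $1<N/2^n\leq n-\frac12$, and $(n-\frac12)^2<2^n-1$ by induction from $n=2$. So the ratio is below 1 at $i=1$ and above 1 at $i=n$.\qed

\vsp\noi\textbf{Proof of Corollary 2.} Choose units with $A=1$ and put $L=n^2+1$. Total output is $1-m$, and $N-L=(n-1)(2^n-n-1)>0$. This gives (i).

For $n=2$ the rates are $(0,\frac13)$ against $a_C^*=\frac15$, and the profits are $(\frac1{18},\frac1{12})$ against $u_C^*=\frac2{25}$. For $n=3$ the rates are $(0,\frac19,\frac13)$ against $a_C^*=\frac15$, and $u_3^*=\frac7{324}<\frac3{100}=u_C^*$. For $n\geq4$ we have $L\leq2(n-1)^2$, $2L\leq n2^n$ and $(n-1)2^n<N\leq(n+1)(2^n-2)$. Therefore
$$a_{n-1}^*<\frac1{2(n-1)}\leq a_C^*<\frac1{n+1}\leq a_n^*,\qquad
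u_n^*<\frac1{(n-1)^22^n}\leq\frac n{L^2}=u_C^*.$$
Since $a_i^*$ and $u_i^*$ increase with $i$, (ii) and (iii) follow.\qed

\vsp\noi\textbf{Proof of Proposition 2.} Write $r_i=A-q_1-\cdots-q_i$, with $r_0=A$.

\vspace{0.2cm}\noi(i) Suppose that the formula holds after every history for all $j>i$. Then manager $i$ faces the demand
$$q_i=\phi(m)=r_{i-1}-m-\sum_{j>i}2^{n-j}(m+a_j)^+.$$
The function $\phi$ is a decreasing bijection of the real line. Since $a_j\geq a_i$ for $j>i$, it has slope $-2^{n-i}$ on $m\geq-a_i$. If $\phi(-a_i)\leq0$, every positive quantity gives a negative payoff, so $q_i=0$ and $m\leq-a_i$. Otherwise positive payoffs are available, all on this linear piece, and the monopoly rule gives $q_i=2^{n-i}(m+a_i)>0$. This completes the induction. Finally, $m+\sum_j2^{n-j}(m+a_j^*)^+$ is strictly increasing in $m$ and equals $A$ at $m^*$, so the outcome after the rates $a_j^*$ is (\ref{profit}).

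\vspace{0.2cm}For the remaining parts we solve the last two stages. Let $r=r_{n-2}$. If manager $n-1$ produces $q\geq 0$, the reply of manager $n$ leaves the margin $\min\{r-q,(r-q-a_n)/2\}$. So $T_{n-1}$ is the minimum of two strictly concave quadratics in $q$, and its maximizer is unique and continuous in $r$. When $a_n=0$ and $a_{n-1}=\beta$, its derivative is $\beta+r/2-q$ for $q<r$ and $\beta+r-2q$ for $q>r$. The final margin is then
\begin{equation}\label{tail}
m=\begin{cases}
(r-2\beta)/4,& r\geq2\beta,\\
0,&\beta\leq r\leq2\beta,\\
\min\{r,(r-\beta)/2\},& r\leq\beta.
\end{cases}
\end{equation}

\noi(ii) Choose units with $A=4$. After any rates, $T_1$ is continuous in $q_1$ and negative for large $q_1$. So the quantity stages have an equilibrium, and we fix one for each vector of rates.

After the rates $(1,2,0)$, formula (\ref{tail}) gives $T_1=q_1$ for $q_1\leq2$ and $T_1\leq q_1(4-q_1)/2<2$ for $q_1>2$. Hence $q_1=2$, $m=0$ and all profits are zero.

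A profitable deviation by an owner would need $m>0$. In that case all managers are active, since by continuity an inactive one would gain by producing a little. The margin also stays positive after small changes of quantity. So the derivation of (\ref{supply}) applies locally, and $8m=4-4a_1-2a_2-a_3$. But after a unilateral deviation we still have $a_1=1$ or $a_2=2$, so the right side is at most zero, a contradiction.

\vspace{0.2cm}\noi(iii) Choose units with $A=N$, and suppose that an equilibrium has the rates $a_i=2^i-2$. By (i), owner $n$ earns $2^n-1$. Let him deviate to $a_n=0$, and consider the continuation equilibrium. Put $\alpha=a_{n-2}$, $\beta=a_{n-1}\geq2\alpha$ and $M=\alpha/\sqrt2$.

\vspace{0.2cm}\emph{Step 1. In any subgame starting at a stage $i\leq n-2$, a positive final margin is at least $M$.} If $m>0$, then (\ref{tail}) and the first-order condition of manager $n-2$ give $r_{n-2}=4m+2\beta$ and $q_{n-2}=4(m+\alpha)$. By producing $4m+\beta$ more, he would obtain the margin zero. As this does not pay,
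$$4(m+\alpha)^2\geq\alpha(8m+4\alpha+\beta).$$
Thus $4m^2\geq\alpha\beta\geq2\alpha^2$.

\vspace{0.2cm}\emph{Step 2. If manager $i$ faces $r=r_{i-1}\geq a_i$ and can earn more than $a_ir$, then the final margin is positive.} Later quantities are nonnegative, so $q_i\leq r-m$. If $m\leq0$, his payoff is therefore either nonpositive or at most
$$(m+a_i)(r-m)=a_ir+m(r-a_i-m)\leq a_ir.$$

\emph{Step 3. Let $t_{n-3}=2^{n+2}$ and $t_{i-1}=(1+a_i/M)t_i$ for $1\leq i\leq n-3$. Then $r_i>t_i$ leads to a positive final margin, for $0\leq i\leq n-3$.} If manager $n-2$ faces $r>2^{n+2}>4\beta+8\alpha$, he can produce $r-2\beta-4\alpha$. By (\ref{tail}) he then earns $2\alpha(r-2\beta-4\alpha)>\alpha r$, and Step 2 gives the claim for $i=n-3$. Now suppose that the claim holds for some $i\geq1$, and let manager $i$ face $r>t_{i-1}$. By Step 1, any quantity below $r-t_i$ leads to a margin of at least $M$. His optimal payoff is thus at least $(M+a_i)(r-t_i)>a_ir$, and Step 2 gives the claim for $i-1$.

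\vspace{0.2cm}Since $a_1+\cdots+a_{n-3}\leq\alpha$, for $n\geq18$ we have
$$t_0\leq2^{n+2}e^{\alpha/M}=2^{n+2}e^{\sqrt2}<17\cdot2^n<N=r_0.$$
By Steps 3 and 1, the deviation leads to $m\geq M$. Manager $n$ produces $q_n=m$, so his owner earns $m^2\geq\alpha^2/2>2^n-1$. The deviation is profitable, a contradiction.\qed

\section*{References}

\noi Anderson, S. and Engers, M. (1992), Stackelberg versus Cournot oligopoly equilibrium, International Journal of Industrial Organization, 10, 127--135.

\vspace{0.2cm}\noi Boyer, M. and Moreaux, M. (1986), Perfect competition as the limit of a hierarchical market game, Economics Letters, 22, 115--118.

\vspace{0.2cm}\noi Fershtman, C. and Judd, K. L. (1987), Equilibrium incentives in oligopoly, American Economic Review, 77, 927--940.

\vspace{0.2cm}\noi Hinnosaar, T. (2018), Optimal sequential contests, arXiv:1802.04669.

\vspace{0.2cm}\noi Hinnosaar, T. (2019), Stackelberg independence, arXiv:1903.04060.

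\vspace{0.2cm}\noi Klemperer, P. and Meyer, M. (1989), Supply function equilibria in oligopoly under uncertainty, Econometrica, 57, 1243--1277.

\vspace{0.2cm}\noi Kopel, M. and L\"offler, C. (2008), Commitment, first-mover and second-mover advantage, Journal of Economics, 94, 143--166.

\vspace{0.2cm}\noi Lekeas, P. V. and Stamatopoulos, G. (2011), Strategic delegation in a sequential model with multiple stages, arXiv:1107.3198.

\vspace{0.2cm}\noi Ludwick, R. E., Jr., Federal Trade Commission Working Paper 206, \texttt{www.ftc.gov/node/32403}.

\vspace{0.2cm}\noi Pal, D. and Sarkar, J. (2001), A Stackelberg oligopoly with non-identical firms, Bulletin of Economic Research, 53, 127--134.

\vspace{0.2cm}\noi Sklivas, S. (1987), The strategic choice of managerial incentives, Rand Journal of Economics, 18, 452--458.

\vspace{0.2cm}\noi Vickers, J. (1985), Delegation and the theory of the firm, Economic Journal, 95, 138--147.

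\end{document}
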